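# A Sharp Distribution-Free Guarantee for Cross-Validating Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the cross-validated misclassification rate of the radial-kernel support vector machine (SVM) can be from its true misclassification rate, assuming only that the inputs are bounded. Consider the SVM with an unpenalized bias, in a fixed dimension of at least two, with any sufficiently small fixed tuning parameter. If folds of size $m$ are deleted from $n$ samples, the worst-case mean squared error is $\min(1,m/n^{1/4})$, up to a factor $n^{o(1)}$. Hence leave-one-out cross-validation is consistent uniformly over all distributions, while five-fold and ten-fold cross-validation are not. We also obtain the sharp dependence on class imbalance and an oracle inequality for tuning. The proof shows that each SVM prediction is the sign of a stable vote, and it uses data reduction to show that this vote is rarely close.

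## 1 Introduction

The kernel SVM (Cortes and Vapnik, 1995) is usually assessed and tuned by counting its mistakes under cross-validation (CV). Leave-one-out cross-validation (LOOCV) is often avoided because it is thought to be slow and too variable (Kohavi, 1995). Wang and Zou (2022) and Wang and Yang (2022) addressed the first concern with fast exact algorithms. Their motivation is that the second concern is misplaced: in the experiments of Wang and Zou (2021), LOOCV estimates the error of the SVM better than five-fold and ten-fold CV. We ask whether this reliability is a theorem.

For local classifiers the answer is classical. Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded the mean squared error of LOOCV for nearest-neighbor and potential function rules, under every distribution. Less is known for the SVM. Bousquet and Elisseeff (2002) omit the bias and bound the misclassification rate from one side by a leave-one-out *margin* loss. Hush et al. (2007) treat the bias but study generalization bounds. Vapnik and Chapelle (2000) bound the leave-one-out count itself. General results on CV, such as Kearns and Ron (1999) and Bayle et al. (2020), take stability as a hypothesis, and O'Connell and Speiser (2026) compare fold numbers through variance expansions. We know of no earlier proof that the leave-one-out misclassification rate of a kernel SVM is consistent uniformly over distributions.

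There are three obstacles.

- The bias can jump by a constant when one sample is removed. Bounding this change is also the main difficulty in Wang and Yang (2022).
- A stable decision function need not have a stable sign. Much of the distribution may lie on the decision boundary, and the samples on the margin may hold the boundary there.
- Fixing the sample size can cancel most of the sampling noise that would move the boundary away.

We overcome all three. Let $\lambda$ be the tuning parameter, $m$ the fold size and $\mu=|\mathbb EY|$ the class imbalance. For every $\epsilon>0$ we prove

$$
c\,\min\Big\{1,\frac{m}{\sqrt{n\mu+\sqrt n}}\Big\}\ \le\ \sup_{P:\,|\mathbb EY|=\mu}\mathbb E(\mathrm{CV}_m-\mathrm{Err})^2\ \le\ An^{\epsilon}\Big(1+\frac1\lambda\Big)\frac{m}{\sqrt{n\mu+\sqrt n}}.
$$

The upper bound needs no density, margin or noise condition. The lower bound holds in dimension at least two, for small $\lambda$ and $\mu\le1/2$. At fixed $\lambda$, LOOCV therefore has worst-case rate $n^{-1/2+o(1)}$ for unbalanced classes and $n^{-1/4+o(1)}$ for balanced classes.

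Section 2 represents an SVM prediction as a vote and proves that the vote is stable. Section 3 derives the upper bound, Section 4 gives the matching example, and Section 5 discusses the scope of the results. Proofs are in the supplemental materials.

## 2 Methodology

### 2.1 SVM and Its Cross-Validation Error

Let $\mathcal X=\{x\in\mathbb R^p:\|x\|\le R\}$ and $K(x,x')=\exp(-\sigma\|x-x'\|^2)$. Write $\mathcal H_K$ for the reproducing kernel Hilbert space and $\phi(x)=K(x,\cdot)$. The samples $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$. Put $C=1/(2n\lambda)$. The SVM trained on a data set $D$ solves

$$
\min_{\beta_0\in\mathbb R,\ f\in\mathcal H_K}\ \sum_{i\in D}\big(1-y_i(\beta_0+f(x_i))\big)_++\frac1{2C}\|f\|^2 \tag{1}
$$

and predicts the sign of $\beta_0+f(x)$. Ties and non-unique biases may be resolved by any measurable rule.

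Let $\mathrm{Err}$ be the probability, given the data, that the complete data fit misclassifies a new sample $(X,Y)$. Split the indices, independently of the data, into $V\ge2$ folds of size $m=n/V$. Let $\mathrm{CV}_m$ be the fraction of samples misclassified by the SVM trained without their fold. LOOCV is the case $m=1$.

Every fold uses the same $C$, as in the leave-one-out problem of Wang and Yang (2022). If the folds use $Cn/(n-m)$ instead, we speak of *rescaled* CV.

Fix $\epsilon>0$. The letter $A$ denotes constants that depend only on $p,R,\sigma,\epsilon$. Define

$$
s_n=\sqrt{n\mu+\sqrt n},\qquad \Lambda=n^{\epsilon/2}(1+1/\lambda),\qquad t=10m\Lambda,\qquad n_0=n-2 .
$$

The upper bound is trivial unless

$$
n\ge A\quad\text{and}\quad m(1+1/\lambda)\le n^{1/2-\epsilon}. \tag{2}
$$

We therefore assume (2) up to and including Lemma 3.3. It gives $C\le n^{-1/2-\epsilon}$ and $t\le\sqrt n$.

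### 2.2 Removing the Bias by Anchoring

To predict at $x$, we force the decision boundary through $x$ and see which way the data push it. This amounts to centering the features at $x$, a familiar operation (Schölkopf, 2000). With $\psi_i=\phi(x_i)-\phi(x)$, the *anchored problem* is

$$
\max_{\theta\in[0,1]^D}W(\theta),\qquad W(\theta)=\sum_i\theta_i-\frac C2\Big\|\sum_i\theta_iy_i\psi_i\Big\|^2 .
$$

This is the dual of an SVM without a bias. All maximizers give the same $f_x=C\sum_i\theta_iy_i\psi_i$. The function $F=F_x:=f_x-f_x(x)$ satisfies

$$
\theta_i=1\ \text{ if }y_iF(x_i)<1,\qquad\theta_i=0\ \text{ if }y_iF(x_i)>1. \tag{3}
$$

We call $\sum_i\theta_iy_i$ the *vote* of $\theta$. Let $T(x;D)$ be the largest vote of a maximizer.

**Lemma 2.1.** *If every maximizer of $W$ has a positive vote, then every solution of (1) has $\beta_0+f(x)>0$. The same holds with both signs reversed.*

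### 2.3 Stability of the Vote

Deleting a sample may change many multipliers, but only near the margin, where $1-F_x^2$ vanishes. We use $1-F_x^2$ as a test function. This is possible because the radial kernel space is nearly closed under squaring.

**Lemma 2.2.** *Let $0<\delta<1/2$.*

*(1) For each $f\in\mathcal H_K$ there is $h\in\mathcal H_K$ with $\sup_{\mathcal X}|h-f^2|\le\delta\|f\|^2$ and $\|h\|\le A\delta^{-\epsilon/8}\|f\|^2$.*

*(2) There is an orthogonal projection $\Pi$ of rank at most $A\log^p(1/\delta)$ with $\sup_{\mathcal X}\|\phi-\Pi\phi\|\le\delta$.*

**Theorem 2.3.** *Consider data sets of size at most $2n$.*

*(1) Let $\theta$ maximize $W$. Suppose $\theta'\in[0,1]^D$ satisfies $W(\theta)-W(\theta')\le C\eta^2/2$, where $0\le\eta\le\sqrt n$. Then*

$$
\Big\|\sum_i(\theta_i-\theta_i')y_i\psi_i\Big\|\le\eta,\qquad\Big|\sum_i(\theta_i-\theta'_i)y_i\Big|\le\Lambda\eta+1 .
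$$

*(2) Let $\theta$ and $\theta'$ be maximizers for the disjoint unions $D_0\cup D_1$ and $D_0\cup D_1'$. Put $v=\sum_{D_1}\theta_iy_i\psi_i$ and $v'=\sum_{D_1'}\theta_i'y_i\psi_i$. If $\|v-v'\|\le\sqrt n$, then*

$$
\Big|\sum_{i\in D_0}(\theta_i-\theta_i')y_i\Big|\le\Lambda\|v-v'\|+1 .
$$

So deleting a fold changes a prediction only when the vote is close. The second-moment argument of Rogers and Wagner (1978) gives the following.

**Corollary 2.4.** *Let $D$ consist of $n_0$ independent samples. For both ordinary and rescaled CV,*

$$
\mathbb E(\mathrm{CV}_m-\mathrm{Err})^2\le\frac1n+4\,\mathbb P\big(|T(X;D)|\le t\big).
$$

## 3 A Distribution-Free Bound via Data Reduction

We bound the probability of a close vote in three stages. For $x\in\mathcal X$ and a Borel set $Q\subset\mathcal X$, define the event

$$
\mathcal E_{x,Q}(a,b)=\Big\{|D|\le2n,\ \ |T(x;D)|\le a,\ \ \sup_Q|F_x|\le b\Big\}.
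$$

When $b<1$, every sample in $Q$ has $\theta_i=1$ on this event. The first stage shows that ten nonrandom sets $Q$ suffice.

**Lemma 3.1.** *Let $D$ consist of $n_0$ independent samples. There is a nonrandom family $\mathcal Q$ of at most ten Borel sets such that*

$$
\mathbb P(|T(X;D)|\le t)\le\sum_{Q\in\mathcal Q}\mathbb P\big(X\in Q,\ \mathcal E_{X,Q}(t,5/8)\big)+\frac{7\log n}{\sqrt n}.
$$

Take $\Pi$ from Lemma 2.2 with $\delta=n^{-2}$. Let $d\le A\log^pn$ be its rank, and put $\kappa=d^3\log^2n$. For a fixed $Q$, define

$$
\mathbf e(x,y)=(y\Pi\phi(x),\,y,\,1)\in\mathbb R^{d+2},\qquad
\Sigma=\mathbb E\big[1_Q(X)\,\mathbf e(X,Y)\mathbf e(X,Y)^\top\big],
$$

and let $\ell(x,y)=\mathbf e(x,y)^\top\Sigma^+\mathbf e(x,y)$. In the next two lemmas we fix $(x,y)$ with $\mathbf e(x,y)$ in the range of $\Sigma$. This holds for $P$-almost every $(x,y)$ with $x\in Q$.

In the second stage the sample size $N$ is Poisson with mean $n_0$, and we write $\mathbb P^*$ for this model. Let $N_\pm$ be the class counts. Let $\mathcal B_r$ be the event that both lie within $r$ of $n_0/2$.

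**Lemma 3.2.** *For $r\ge\kappa$,*

$$
\mathbb P^*\big(\mathcal E_{x,Q}(3t,7/8)\cap\mathcal B_r\big)\le A\kappa t\,(1+\sqrt\ell)\,\frac{\min(r,\sqrt n)}{n}.
$$

The third stage returns to a fixed sample size. It rests on the fact behind data reduction: samples beyond the margin can be discarded without changing the fit. Their number can therefore absorb a change in $N$. When the vote is close, the two classes have nearly equal total multipliers, so roughly $|N_+-N_-|$ samples or more can be discarded. This count is typically of order $s_n^2$, which explains the scale $s_n$.

**Lemma 3.3.** *For $n_0$ independent samples,*

$$
\mathbb P\big(\mathcal E_{x,Q}(t,5/8)\big)\le A\kappa t\,(1+\sqrt\ell)\,\frac{\log n}{s_n}.
$$

The three stages give the main theorem.

**Theorem 3.4.** *For every $\epsilon>0$ there is $A=A(p,R,\sigma,\epsilon)$ such that, for all $n$, $m$, $\lambda>0$ and all distributions $P$ on $\mathcal X\times\{\pm1\}$, both ordinary and rescaled CV satisfy*

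$$
\mathbb E(\mathrm{CV}_m-\mathrm{Err})^2\le An^\epsilon\Big(1+\frac1\lambda\Big)\frac{m}{\sqrt{n|\mathbb EY|+\sqrt n}}.
$$

Thus LOOCV is uniformly consistent whenever $\lambda\ge n^{-a}$ with $a<1/4$. If $|\mathbb EY|$ is bounded away from zero, any $a<1/2$ suffices.

**Corollary 3.5.** *Let $\hat\lambda$ minimize the LOOCV error over a nonrandom grid $\lambda_1>\dots>\lambda_L$. For every $P$,*

$$
\mathbb E\Big[\mathrm{Err}(\hat\lambda)-\min_l\mathrm{Err}(\lambda_l)\Big]\le An^\epsilon\Big(\frac1{s_n}\sum_{l=1}^L\Big(1+\frac1{\lambda_l}\Big)\Big)^{1/2}.
$$

The benchmark here is the best complete data fit on the observed sample.

## 4 A Matching Four-Point Example

The dependence on $n$, $m$ and $\mu$ in Theorem 3.4 is sharp up to the factor $n^\epsilon$.

**Theorem 4.1.** *Let $p\ge2$. There are $\lambda_0,c,n_1>0$, depending only on $R$ and $\sigma$, with the following property. For all $\lambda\le\lambda_0$, $\mu\in[0,1/2]$, $n\ge n_1$ and all fold sizes $m$, some distribution on four points has $\mathbb EY=\mu$ and*

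$$
\mathbb P\big(\mathrm{Err}=0,\ \mathrm{CV}_m\ge1/20\big)\ge c\min(1,m/s_n).
$$

*For rescaled CV with a fixed number $V$ of folds, there is $c_V>0$ such that, for all large $n$, some such distribution has $\mathbb P(\mathrm{Err}=0,\ \mathrm{CV}_m\ge1/(6V))\ge c_V$.*

The example has two heavy atoms inside the margin and two atoms on the margin. They are placed so that the prediction at one heavy atom depends only on the *total* count of the two heavy atoms. For balanced classes the margin atoms need only about $\sqrt n$ samples. Since $n$ is fixed, the heavy total then fluctuates by only $n^{1/4}$, and deleting that many samples reverses the prediction.

## 5 Discussions and Extensions

At a small fixed $\lambda$, ordinary CV of the radial-kernel SVM is uniformly consistent when $m\le n^{1/4-\epsilon}$. It is not uniformly consistent when $m\ge n^{1/4}$. With a fixed number of folds it fails whether or not the cost is rescaled. This gives a worst-case statistical reason to compute the exact LOOCV.

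**Other kernels.** The upper bound uses only $K(x,x)\le1$ and Lemma 2.2. It holds for any kernel with these properties.

**Limitation.** The constants depend on the dimension and the bandwidth, and they are not intended for numerical use. We do not know whether the factor $1/\lambda$ is sharp, and the bound says nothing when $\lambda\le n^{-1/2}$. The distributions in Theorem 4.1 depend on $n$, so ten-fold CV may still be consistent for a given distribution.

# Supplemental Materials

## A Technical Proofs

### A.1 Proof of Lemma 2.1

Let $J(a)$ be the minimum of (1) subject to $\beta_0+f(x)=a$. Under this constraint, $\beta_0+f(x_i)=a+\langle f,\psi_i\rangle$. Write $u_+=\max_{\theta\in[0,1]}\theta u$ and minimize over $f$ to obtain

$$
J(a)=\max_\theta\Big\{W(\theta)-a\sum_i\theta_iy_i\Big\}.
$$

So $J$ is convex. By Danskin's theorem, its right derivative at zero is minus the smallest vote of a maximizer of $W$. If this derivative is negative, every minimizer of $J$ is positive. The other sign is symmetric. ∎

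### A.2 Proof of Lemma 2.2

Rescale the inputs so that $\sigma=1/2$, and let $\|f\|=1$. The space $\mathcal H_K$ consists of the functions $e^{-\|x\|^2/2}\sum_\alpha a_\alpha x^\alpha$ with finite squared norm $\sum_\alpha\alpha!\,a_\alpha^2$ (Steinwart et al., 2006). On $\mathcal X$, the component of $\phi(x)$ of degree $k$ has norm at most $R^k/\sqrt{k!}$.

Write $f=e^{-\|x\|^2/2}u$. By the Cauchy–Schwarz inequality, $|u(z)|\le e^{\|z\|^2/2}$ on $\mathbb C^p$. Then $f^2=e^{-\|x\|^2/2}w$, where

$$
w(z)=e^{-\sum_jz_j^2/2}\,u(z)^2,\qquad|w(z)|\le e^{3\|z\|^2/2}.
$$

Cauchy's estimate on the polydisc with radii $\sqrt{\alpha_j/3}$ gives $w_\alpha^2\le\prod_j(3e/\alpha_j)^{\alpha_j}$. Hence $\alpha!\,w_\alpha^2\le(3e)^{|\alpha|}$.

There are at most $2^{k+p}$ multi-indices of degree $k$. So $h_k=e^{-\|x\|^2/2}\sum_{|\alpha|=k}w_\alpha x^\alpha$ satisfies

$$
\|h_k\|\le2^p5^k,\qquad\sup_{\mathcal X}|h_k|\le2^p(5R)^k/\sqrt{k!}.
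$$

Let $k_0\ge0$ be the least integer with $\sum_{k>k_0}2^p(5R)^k/\sqrt{k!}\le\delta$. The terms decay faster than any exponential, so $k_0=o(\log(1/\delta))$ as $\delta\to0$. Part (1) follows with $h=\sum_{k\le k_0}h_k$. Part (2) follows by projecting onto the degrees at most $k_0$. ∎

### A.3 Proof of Theorem 2.3

**Proof of (1).** Write $f=f_x$, $F=F_x$, $\delta_i=(\theta_i-\theta_i')y_i$ and $w=\sum_i\delta_i\psi_i$. Expanding the quadratic $W$ at $\theta$ and using (3) gives

$$
W(\theta)-W(\theta')=\sum_i|\delta_i|\,|1-y_iF(x_i)|+\frac C2\|w\|^2. \tag{4}
$$

Thus $\|w\|\le\eta$, and the sum in (4) is at most $C\eta^2/2\le\eta$. Comparing the anchored primal objective with its value at zero gives $\|f\|^2\le2C|D|\le2/\lambda$.

Split the difference of the votes as

$$
\sum_i\delta_i=\sum_i\delta_i\big(1-F(x_i)^2\big)+\sum_i\delta_iF(x_i)^2 .
$$

Since $|1-F(x_i)^2|\le(1+2\|f\|)\,|1-y_iF(x_i)|$, the first sum is at most $(1+2\|f\|)\eta$ in absolute value.

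For the second sum, take $h$ from Lemma 2.2 with accuracy $n^{-2}$ and put $g=h-2f(x)f$. Then

$$
|F(x_i)^2-\langle g,\psi_i\rangle|\le2n^{-2}\|f\|^2,\qquad\|g\|\le An^{\epsilon/4}/\lambda .
$$

So the second sum is at most $\|g\|\eta+8/(n\lambda)$ in absolute value. By (2), the two bounds add up to at most $\Lambda\eta+1$.

**Proof of (2).** Let $W$ and $W'$ be the two objectives. Write $\theta=(\theta_0,\theta_1)$ and $\theta'=(\theta_0',\theta_1')$ in blocks, and put $w=\sum_{D_0}(\theta_i-\theta_i')y_i\psi_i$. Applying (4) to $W'$ gives

$$
\begin{aligned}
W(\theta_0,\theta_1)-W(\theta_0',\theta_1)
&=W'(\theta_0,\theta_1')-W'(\theta_0',\theta_1')-C\langle w,v-v'\rangle\\
&\le-\frac C2\|w\|^2+C\|w\|\,\|v-v'\|\ \le\ \frac C2\|v-v'\|^2 .
\end{aligned}
$$

Now apply part (1) to $(\theta_0',\theta_1)$. ∎

### A.4 Proof of Corollary 2.4

Since $\|\psi_i\|\le2$, Theorem 2.3(2) shows that data sets differing in at most $2m$ samples have optimal votes within $2m+4m\Lambda+1$ of each other.

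For rescaled CV, consider $n-m$ samples. Let $\theta$ and $\theta'$ be maximizers for the costs $C$ and $C'=Cn/(n-m)$. Put $v=\sum_i\theta_iy_i\psi_i$ and $w=\sum_i(\theta_i-\theta_i')y_i\psi_i$. Then $(C'-C)\|v\|\le2Cm$. Identity (4) for the cost $C'$ gives

$$
W(\theta)-W(\theta')\le-\frac{C'}2\|w\|^2+(C'-C)\|v\|\,\|w\|\le\frac C2(2m)^2 .
$$

So rescaling changes the vote by at most a further $2m\Lambda+1$. The two changes total at most $t$.

Fix $i\ne j$. Let $D$ be the data without samples $i$ and $j$, and let $g(x)$ be the sign of $T(x;D)$. By Lemma 2.1, if $|T(x;D)|>t$, then the complete data fit and the fits without the fold of $i$ or of $j$ all predict $g(x)$.

Let $I_i$ indicate that CV misclassifies sample $i$. Let $I_i^g$ and $\mathrm{Err}^g$ be the corresponding quantities for $g$. Each of $\mathbb E|I_i-I_i^g|$, $\mathbb E|I_j-I_j^g|$ and $\mathbb E|\mathrm{Err}-\mathrm{Err}^g|$ is at most $\beta:=\mathbb P(|T(X;D)|\le t)$.

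Given $D$, the variables $I_i^g-\mathrm{Err}^g$ and $I_j^g-\mathrm{Err}^g$ are independent and centered. Therefore $\mathbb E(I_i-\mathrm{Err})(I_j-\mathrm{Err})\le4\beta$. Averaging over $i$ and $j$ proves the claim, since the diagonal contributes at most $1/n$. ∎

### A.5 Proof of Lemma 3.1

Condition (3) says that

$$
\theta_iy_i+1\{y_i=-1\}\in[0,1]\ \text{ equals }1\text{ if }F(x_i)<y_i\text{ and }0\text{ if }F(x_i)>y_i. \tag{5}
$$

**Stability of the kernel part.** Let $\nu$ be a finitely supported signed measure. Call $(\beta_0,f,\theta)$ a *solution under the load $\nu$* if (3) holds for $F=\beta_0+f$ and

$$
f=C\Big(\sum_i\theta_iy_i\phi(x_i)+\int\phi\,d\nu\Big),\qquad\sum_i\theta_iy_i+\nu(\mathcal X)=0 .
$$

We claim that solutions under two loads satisfy

$$
\|f-f'\|\le2C\|\nu-\nu'\|_1 . \tag{6}
$$

Let $\Delta$ denote differences, and put $\delta_i=y_i\Delta\theta_i$ and $q=|\Delta\nu(\mathcal X)|$. By (5), $\delta_i\Delta F(x_i)\le0$. Also $\sum_i|\delta_i|\ge q$ and $|\Delta F(x_i)|\ge(|\Delta\beta_0|-\|\Delta f\|)_+$. Hence

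$$
\begin{aligned}
\frac{\|\Delta f\|^2}C&=\int\Delta F\,d\Delta\nu-\sum_i|\delta_i|\,|\Delta F(x_i)|\\
&\le\|\Delta\nu\|_1\|\Delta f\|+q|\Delta\beta_0|-q\big(|\Delta\beta_0|-\|\Delta f\|\big).
\end{aligned}
$$

The bias cancels, and (6) follows.

The solution $\hat f$ of (1) has load zero. The anchored solution has a load of mass $-T(x;D)$ at $x$. So $\|f_x-\hat f\|\le2C|T(x;D)|$. Treating one sample as a load also shows that replacing it moves $\hat f$ by at most $4C$.

**Concentration.** Let $\bar f=\mathbb E\hat f$, $\zeta=\bar f(X)-Y$ and $\pi_-=\mathbb P(Y=-1)$. With probability at least $1-1/n$, both of the following hold.

- By the Efron–Stein and McDiarmid inequalities, $\|\hat f-\bar f\|\le C\sqrt n\log n$.
- By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of $\zeta$ and $Y$ are uniformly within $n^{-1/2}\log n$ of the true ones.

On this event, suppose $|T(x;D)|\le t$, and put $a=\bar f(x)$. By (2), $\|f_x-\bar f\|\le1/16$, so

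$$
\sup_{\mathcal X}|F_x-(\bar f-a)|\le1/8. \tag{7}
$$

Summing (5) over the samples gives

$$
\#\{i:\zeta_i<a-1/8\}\le T(x;D)+N_-\le\#\{i:\zeta_i\le a+1/8\}.
$$

With $\gamma=3n^{-1/2}\log n$, it follows that

$$
\mathbb P(\zeta<a-1/8)\le\pi_-+\gamma,\qquad\mathbb P(\zeta\le a+1/8)\ge\pi_--\gamma .
$$

**Choice of the sets.** The numbers $a$ satisfying these two inequalities form a nonrandom interval. If it is empty, we are done. Otherwise let $a_-\le a_+$ be its endpoints, possibly infinite. Then $\mathbb P(a_-+1/8<\zeta<a_+-1/8)\le2\gamma$, and hence

$$
\mathbb P\big(a_-+2<\bar f(X)<a_+-2\big)\le2\gamma .
$$

The rest of $[a_-,a_+]$ meets at most ten intervals $[k/2,(k+1)/2)$, $k\in\mathbb Z$. Let $\mathcal Q$ consist of their preimages under $\bar f$. If $x\in Q\in\mathcal Q$, then (7) gives $\sup_Q|F_x|\le5/8$. The excluded events have total probability at most $2\gamma+1/n$. ∎

### A.6 Proof of Lemma 3.2

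We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by Strassen's theorem.

> Let $\xi$ be a sum of independent random vectors in $\mathbb R^k$, each within distance $\tau$ of its mean. For each $u>0$, $\xi$ can be coupled with a Gaussian vector $G$ of the same mean and covariance so that $\mathbb P(\|\xi-G\|>u)\le c_1k^{5/2}\exp(-u/(c_2k^{5/2}\tau))$. The constants $c_1,c_2$ are absolute.

Let $D_0$ be the samples outside $Q$, and let $\xi=\sum_{x_i\in Q}\mathbf e(x_i,y_i)$. Under $\mathbb P^*$, the vector $\xi$ is independent of $D_0$. It is compound Poisson with covariance $n_0\Sigma$ and jumps of norm at most $2$. The quoted bound extends to $\xi$ by approximating the Poisson count with binomial counts. So there is a Gaussian $G$ with covariance $n_0\Sigma$, independent of $D_0$, such that

$$
\mathbb P^*(\|\xi-G\|\ge\kappa)\le n^{-3}.
$$

Condition on $D_0$. Let $\mathcal A$ be the set of values of $\xi$ over all configurations in $Q$ for which $\mathcal E_{x,Q}(3t,7/8)\cap\mathcal B_r$ holds. Write $\mathcal A^u$ for its open $u$-neighborhood, and $\mathbf e=\mathbf e(x,y)$.

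**The set $\mathcal A^\kappa$ is thin in the direction $\mathbf e$.** Suppose two of its points differ by $a\mathbf e$. Then there are $\xi,\xi'\in\mathcal A$ with $\|\xi'-\xi-a\mathbf e\|\le2\kappa$. Write $\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})$ in the blocks of $\mathbf e$.

In both configurations, every sample in $Q$ has multiplier one. So these samples contribute $\xi^{(2)}$ to the vote, and the vector $v$ of Theorem 2.3(2) satisfies

$$
\Pi v=\xi^{(1)}-\xi^{(2)}\Pi\phi(x),\qquad\|v-\Pi v\|\le4/n .
$$

The linear map in the first formula sends $\mathbf e$ to zero. Hence $\|v-v'\|\le5\kappa$.

By Theorem 2.3(2), the contributions of $D_0$ to the two votes differ by at most $5\Lambda\kappa+1$. Both votes lie in $[-3t,3t]$. Therefore

$$
|a|\le|\xi'^{(2)}-\xi^{(2)}|+2\kappa\le6t+5\Lambda\kappa+1+2\kappa\le7\kappa t .
$$

**Integration along $\mathbf e$.** Put $\chi=\mathbf e^\top\Sigma^+(G-\mathbb EG)/\ell$. Since $\mathbf e$ is in the range of $\Sigma$, the variable $\chi$ is $N(0,n_0/\ell)$ and is independent of $G-\chi\mathbf e$.

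Let $w=\min(r,\sqrt{n_0/\ell})$. Moving a distance at most $w$ in the direction of the mean lowers the density of $\chi$ by a factor of at most $e^{1/2}$. So the density at any point $a$ is at most $(2/w)\,\mathbb P(|\chi-a|\le w)$. Conditioning on $G-\chi\mathbf e$ and using thinness, we get

$$
\mathbb P^*(G\in\mathcal A^\kappa\mid D_0)\le\frac{14\kappa t}{w}\,\mathbb P^*(G\in\mathcal A^{\kappa+2w}\mid D_0).
$$

If $G\in\mathcal A^{\kappa+2w}$ and $\|\xi-G\|<\kappa$, then $\xi\in\mathcal A^{4r}$. The class counts in $Q$ are $(\xi^{(3)}\pm\xi^{(2)})/2$, so $\mathcal B_{5r}$ holds. The probability in the lemma is therefore at most

$$
n^{-3}+\frac{14\kappa t}{w}\big(\mathbb P^*(\mathcal B_{5r})+n^{-3}\big).
$$

The counts $N_\pm$ are independent Poisson variables. A Poisson variable of any mean equals a given $k\ge1$ with probability at most $k^{-1/2}$. Hence $\mathbb P^*(\mathcal B_{5r})\le A\min(1,r^2/n)$. Finally, $1/w\le A(1+\sqrt\ell)/\min(r,\sqrt n)$. ∎

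### A.7 Proof of Lemma 3.3

**An auxiliary problem with few margin points.** Give each sample an independent mark $u_i$, uniform on $[0,1]$. With $\tau=C/(8n)$, define

$$
\tilde W(\theta)=\sum_i(1+\tau u_i)\theta_i-\frac C2\Big\|\Pi\sum_i\theta_iy_i\psi_i\Big\|^2 .
$$

This is the dual of an SVM with features $\Pi\psi_i$ and margins $1+\tau u_i$. Let $\tilde f$ be its primal solution and $\tilde F=\tilde f-\tilde f(x)$. Let $\tilde T$ be the largest vote of a maximizer.

If $|D|\le2n$, then $0\le\tilde W-W\le C/2$. Theorem 2.3(1) with $\eta=1$ gives $|\tilde T-T|\le t$ and $\|\tilde f-f_x\|\le2C$. So the event $\tilde{\mathcal E}=\{|\tilde T|\le2t,\ \sup_Q|\tilde F|\le3/4\}$ satisfies

$$
\mathcal E_{x,Q}(t,5/8)\ \subset\ \tilde{\mathcal E}\cap\{|D|\le2n\}\ \subset\ \mathcal E_{x,Q}(3t,7/8). \tag{8}
$$

Call a sample *idle* if $y_i\tilde F(x_i)>1+\tau u_i$. Let $Z$ be the number of idle samples, and let $\mathcal S$ be the set of the other marked samples.

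Almost surely, at most $d$ samples satisfy $y_i\tilde F(x_i)=1+\tau u_i$. Indeed, any $d+1$ of the vectors $y_i\Pi\psi_i$ are linearly dependent, so equality for all of them imposes a nontrivial affine relation on their marks. Thus all but $Z+d$ multipliers equal one. With $z_0=2t+\kappa\le3\sqrt n$,

$$
|N_+-N_-|\le Z+z_0\quad\text{on }\tilde{\mathcal E}. \tag{9}
$$

**The idle count is conditionally Poisson.** This is the stopping-set property of Poisson processes (see Zuyev, 1999), which we verify directly.

Deleting idle samples leaves the optimality conditions intact. So does adding samples from the region $\{(x',y',u):y'\tilde F(x')>1+\tau u\}$. Hence $\tilde f$, $\tilde T$ and the probability $\pi(\mathcal S)$ of this region depend only on $\mathcal S$.

Let $\tilde P$ be the law of a marked sample. For any nonnegative symmetric function $g$,

$$
\mathbb E^*\big[g(\mathcal S);\,|\mathcal S|=k,\ Z=j\big]=e^{-n_0}\frac{n_0^k}{k!}\int g(S)\,\frac{(n_0\pi(S))^j}{j!}\,d\tilde P^k(S).
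$$

The integral runs over the $k$-tuples that have no idle sample under their own fit. So, given $\mathcal S$, the count $Z$ is Poisson.

For a Poisson variable $Z$ of any mean $\nu$ and any integer $k\ge z\ge1$,

$$
\mathbb P(Z=k)\le\frac e{\sqrt z}\,\mathbb P(|Z-k|\le\sqrt z). \tag{10}
$$

To see this, let $0\le j\le\sqrt z$. If $k\le\nu$, the mass at $k+j$ is at least $e^{-j(j+1)/(2\nu)}\ge e^{-1}$ times the mass at $k$. If $k>\nu$, the mass at $k-j$ is at least $\prod_{i<j}(1-i/k)\ge1/2$ times the mass at $k$.

**Returning to a fixed sample size.** For $z_0\le z\le n_0$, let $\tilde{\mathcal E}_z=\tilde{\mathcal E}\cap\{z\le n_0-|\mathcal S|<2z\}$. This event depends only on $\mathcal S$. Since $\mathbb P^*(N=n_0)\ge1/(A\sqrt n)$, inequality (10) gives

$$
\mathbb P(\tilde{\mathcal E}_z)\le A\sqrt n\;\mathbb P^*(\tilde{\mathcal E}_z,\ N=n_0)\le A\sqrt{n/z}\;\mathbb P^*\big(\tilde{\mathcal E}_z,\ |N-n_0|\le\sqrt z\big).
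$$

On the last event $N\le2n$ and $Z\le3z$, so (9) implies $\mathcal B_{3z}$. By (8) and Lemma 3.2,

$$
\mathbb P(\tilde{\mathcal E},\ z\le Z<2z)\le A\kappa t(1+\sqrt\ell)\min\big(\sqrt{z/n},\,1/\sqrt z\big). \tag{11}
$$

*Case $n\mu\le\sqrt n\log n$.* Summing (11) over $z=z_0,2z_0,4z_0,\dots$ gives at most $A\kappa t(1+\sqrt\ell)n^{-1/4}$. If instead $Z<z_0$, then (9) gives $|N_+-N_-|\le2z_0$. For binomial class counts this has probability at most $Az_0/\sqrt n$. The lemma follows because $n^{-1/4}\le A\log n/s_n$.

*Case $n\mu>\sqrt n\log n$.* By Hoeffding's inequality, $|N_+-N_-|\ge n\mu/2$ with probability at least $1-1/n$. Then (9) forces $Z\ge n\mu/4\ge z_0$. Summing (11) over $z=n\mu/4,\,n\mu/2,\dots$ gives at most $A\kappa t(1+\sqrt\ell)/\sqrt{n\mu}$, and $s_n\le\sqrt{2n\mu}$. ∎

### A.8 Proofs of Theorem 3.4 and Corollary 3.5

If (2) fails, the bound exceeds one for a suitable $A$, because $s_n\le\sqrt{2n}$. Assume (2). For each $Q$,

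$$
\mathbb E[1_Q(X)\,\ell(X,Y)]=\operatorname{rank}\Sigma\le d+2 .
$$

Integrate Lemma 3.3 over $(x,y)$ with $x\in Q$, and apply Lemma 3.1. This gives

$$
\mathbb P(|T(X;D)|\le t)\le A\kappa\sqrt d\,\log n\cdot\frac t{s_n}.
$$

The factor $\kappa\sqrt d\log n$ is polylogarithmic in $n$, and $t=10mn^{\epsilon/2}(1+1/\lambda)$. Corollary 2.4 now proves the theorem.

For Corollary 3.5, the regret is at most $2\max_l|\mathrm{CV}_1(\lambda_l)-\mathrm{Err}(\lambda_l)|$. Bound the maximum by the root of the sum of squares, and apply Jensen's inequality and Theorem 3.4. ∎

### A.9 Proof of Theorem 4.1

**The distribution.** If $m\le\sqrt n/16$, put $q=n^{-1/2}$ and $u=\sqrt n/2$. Otherwise put $q=1/16$ and $u=n^{2/3}$. Let $\pi=(1-\mu-2q)/2$, which is at least $3/16$ for large $n$.

Choose $\bar N$ within one of $n\pi$ so that $2\bar N+1/16$ is an integer. Set $\omega=1/(16C\bar N)$, so that $\omega\le\lambda$. The atoms are the points $\sqrt{\omega/\sigma}\,v_j$ in a coordinate plane, where:

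| $j$ | $v_j$ | label | probability |
|---|---|---|---|
| 1 | $(a_1,\,1)$ | $+1$ | $\pi$ |
| 2 | $(a_1-1,\,a_2)$ | $-1$ | $\pi$ |
| 3 | $(a_3,\,0)$ | $+1$ | $q+\mu$ |
| 4 | $(-a_3,\,0)$ | $-1$ | $q$ |

The parameters $(a_1,a_2,a_3)$ will be close to $(-2,-1,8)$. So the atoms lie in $\mathcal X$ when $\lambda_0$ is small.

**A candidate solution.** Define

$$
k_\omega(v,v')=\frac{e^{-\omega\|v-v'\|^2}-1}{2\omega}.
$$

This extends smoothly to $k_0(v,v')=-\|v-v'\|^2/2$. For a training set with counts $N_1,\dots,N_4$, give the atoms total multipliers $(N_1,N_2,\alpha_3,\alpha_4)=8\bar N(c_1,c_2,c_3,c_4)$. If $c_1-c_2+c_3-c_4=0$, the resulting decision function is

$$
F(v)=\beta_0+c_1k_\omega(v,v_1)-c_2k_\omega(v,v_2)+c_3k_\omega(v,v_3)-c_4k_\omega(v,v_4).
$$

Determine $c_3,c_4,\beta_0$ from the balance condition together with $F(v_3)=1$ and $F(v_4)=-1$. By the optimality conditions, $F$ is the unique solution of (1) provided that

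$$
0<\alpha_3<N_3,\qquad0<\alpha_4<N_4,\qquad F(v_1)<1,\qquad F(v_2)>-1. \tag{12}
$$

At $\omega=0$ the function $F$ is affine, and the linear system is nonsingular. It gives

$$
F(v)=\frac{v^{(1)}}{a_3}+(c_1-a_2c_2)v^{(2)},\qquad a_1c_1-(a_1-1)c_2+a_3(c_3+c_4)=\frac1{a_3}.
$$

So for small $\omega$, the quantities $c_3$, $c_4$ and $F(v_j)$ are affine in $(c_1,c_2)$, with coefficients smooth in $(\omega,a_1,a_2,a_3)$.

**Placing the atoms.** Put $\gamma=u/(8\bar N)$, which tends to zero. We impose three conditions:

1. $c_3=\gamma$ when $c_1=c_2=1/8$.
2. $F(v_1)=0$ when $c_1=c_2=1/8$.
3. The coefficients of $c_1$ and $c_2$ in $F(v_1)$ are equal.

At $\omega=\gamma=0$ these read

$$
\frac{1/a_3-1/8}{2a_3}=0,\qquad\frac{a_1}{a_3}+\frac{1-a_2}8=0,\qquad1+a_2=0 .
$$

They hold at $(-2,-1,8)$, where their Jacobian is nonsingular. By the implicit function theorem, they have a nearby solution for all small $(\omega,\gamma)$. We use this solution.

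With $M=N_1+N_2-2\bar N$, conditions 2 and 3 give exactly

$$
F(v_1)=g\,\frac M{8\bar N}\qquad\text{for some }g>0. \tag{13}
$$

Moreover, $\alpha_3-u$ and $\alpha_4-u$ are linear in $(N_1-\bar N,\,N_2-\bar N)$. Their coefficients are within $1/200$ of the limiting values $(-3/8,\,5/16)$ and $(5/8,\,-11/16)$.

Suppose $N_1$ and $N_2$ both equal $\rho\bar N+o(n)$ for some $\rho\in[1/2,1]$. Then $F(v_1)$ is close to $(\rho-1)/4$, and $F(v_2)$ is close to $-3/8-\rho/4$. So the last two conditions of (12) hold, and $F(v_2)<0$.

We next find an event on which $0<M<m/8$ for the complete data, and (12) holds for the complete data and for every training set.

**Small folds, $m\le\sqrt n/16$.** Consider the event that the complete data satisfy

$$
0<M<\frac{\min(m,s_n)}8,\qquad|N_1-\bar N|,\ |N_2-\bar N|\le\frac{\sqrt n}{32},\qquad N_3,N_4\ge\frac{7\sqrt n}8 .
$$

After deleting at most $m$ samples, $\alpha_3$ and $\alpha_4$ lie in $[3\sqrt n/8,\,5\sqrt n/8]$, while $N_3,N_4\ge13\sqrt n/16$. So (12) holds throughout.

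Since $M\in1/16+\mathbb Z$, at least $\min(m,s_n)/16$ values of $M$ are allowed. The count $N_3+N_4$ is binomial with variance between $s_n^2/4$ and $2s_n^2$. By the local limit theorem, each allowed value has probability at least $c/s_n$.

Given $M$, the splits $(N_1,N_2)$ and $(N_3,N_4)$ are independent and binomial. The condition on the first holds with probability bounded away from zero. The condition on the second holds with probability tending to one. So the event has probability at least $c\min(1,m/s_n)$.

**Large folds, $m>\sqrt n/16$.** By Hoeffding's inequality and a union bound, with probability tending to one all counts in all training sets, and in the complete data, are within $\sqrt n\log n$ of their means. For $\rho\in\{1,\,1-m/n\}$, each of $\alpha_3,\alpha_4$ then equals

$$
n^{2/3}+b(1-\rho)\bar N+O(\sqrt n\log n)\qquad\text{with }|b-1/16|\le1/100 .
$$

This lies in $(0,n/50)$, while $N_3,N_4\ge n/32-o(n)$. So (12) holds throughout. By the central limit theorem, $0<M<\sqrt n/128$ with probability bounded away from zero.

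**Conclusion.** On either event, (13) shows that the complete data fit classifies all four atoms correctly. Thus $\mathrm{Err}=0$.

Deleting a fold with at least $m/8$ copies of atom 1 makes $M$ negative, so all these copies are misclassified. The other folds contain at most $n/8$ copies in total. Since $N_1\ge3n/16-o(n)$, we obtain $\mathrm{CV}_m\ge1/20$.

**Rescaled CV.** Let $V$ be fixed, put $\rho=1-1/V$, and use the large-fold distribution. The formulas above apply with all training counts divided by $\rho$. So (12) again holds with probability tending to one.

Let $N_1',N_2'$ be the counts outside the first fold, and put $M'=(N_1'+N_2')/\rho-2\bar N$. The pair $(M,M')$, after standardization, is asymptotically centered Gaussian with correlation $\sqrt\rho<1$. Hence $M>0>M'$ with probability bounded away from zero. In that case $\mathrm{Err}=0$, while every copy of atom 1 in the first fold is misclassified. With probability tending to one there are at least $n/(6V)$ such copies. ∎
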